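# Lower bounds for the regenerative block bootstrap of Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regenerative block bootstrap (RBB) of Bertail and Clémençon approximates the law of a standardized Markov chain mean with error $O_P(n^{-1})$. We determine how far the choice of regeneration times can reduce this error. Consider any cutting of the chain into i.i.d. blocks with aperiodic length $\tau$, eight finite block moments and positive asymptotic variance, and put $\ell=(\mathbb E\tau^3/\mathbb E\tau)^{1/2}$. Once $\ell$ exceeds a threshold fixed by the asymptotic cumulants of order at most six, the asymptotic error of the RBB, studentized or not, is at least of order $\ell/n$, with an absolute constant. Under Cramér's condition this is the exact order in the unstudentized case. The sixth cumulant cannot be left out of the threshold. The lower bound extends to the approximate RBB with sample splitting and, in a local minimax sense over regenerative processes, to every estimator. For linear functionals of a Gaussian vector autoregression with canonical correlations $\rho_1,\dots,\rho_d$, every such cutting has error at least of order $n^{-1}\prod_i\{(1+\rho_i)/(1-\rho_i)\}^{1/2}$. In the stationary isotropic case, the unstudentized RBB attains this bound up to a factor independent of $d$.

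*Keywords:* bootstrap; cumulants; Edgeworth expansion; lower bound; Nummelin splitting; regenerative process

## 1. Introduction

A Markov chain that regenerates can be bootstrapped by resampling its cycles (Datta and McCormick 1993). Bertail and Clémençon (2006), hereafter BC, showed that drawing cycles until their total length exceeds the sample size $n$ gives an error $O_P(n^{-1})$. This is the rate of the i.i.d. bootstrap, and it is faster than the rate of the moving block bootstrap (Götze and Künsch 1996). A chain can usually be cut into cycles in many ways, and BC recommend the way that yields the most cycles. Their bounds do not say how the error depends on this choice, or how small the best choice can make it.

Several related questions have been studied. For independent data, the fluctuations and local minimax properties of the bootstrap are classical (Beran 1982; Hall 1992). For the regenerative variance estimator, Glynn and Iglehart (1987) observed that the most visited state need not be the best one, and Andradóttir, Calvin and Glynn (1995) studied the gain from adding regenerations. Gilks, Roberts and Sahu (1998) found that particular splittings regenerate rarely in high dimension. Qin and Hobert (2021) proved limitations of one-step small sets as a tool for bounding convergence rates. We know of no lower bound on bootstrap accuracy that is uniform over the ways of cutting a chain.

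One might expect the error always to be at least of the order of the reciprocal of the number of cycles. This is false: there are chains with arbitrarily long cycles for which the constant in front of $n^{-1}$ is arbitrarily small. In Section 2 we prove that this can happen only if one of the asymptotic cumulants of orders three to six is large. These cumulants do not depend on the cutting. Otherwise the constant is at least an absolute multiple of $(\mathbb E\tau^3/\mathbb E\tau)^{1/2}$, whatever the chain and the function being averaged. We assume eight block moments, aperiodic cycle lengths and a positive asymptotic variance. Under Cramér's condition we prove a matching upper bound for the unstudentized mean.

In Section 3 we optimize over all cuttings. For products of independent chains and for isotropic Gaussian autoregressions, the best constant grows at least exponentially with the dimension. In the Gaussian case we find its exact order for the unstudentized mean of a linear functional. We also show that maximizing the number of cycles among the atoms of a chain can cost an unbounded factor. All limits are taken as $n\to\infty$ with the chain fixed, and the absolute constants are not explicit. The proofs are in Section 4.

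## 2. Accuracy of the RBB for given regeneration times

### 2.1. Notation and definitions

Let $X=(X_i)_{i\ge1}$ be an aperiodic, positive Harris recurrent chain on a standard Borel space $E$, with kernel $\Pi$ and invariant law $\mu$. Let $f$ be a $\mu$-integrable real function.

**Definition 2.1.** A *regeneration scheme* is a sequence of random integers $0\le T_0<T_1<\cdots$, possibly defined on a larger probability space, such that the blocks $\mathcal B_j=(X_{T_{j-1}+1},\dots,X_{T_j})$, $j\ge1$, are i.i.d. and independent of $\mathcal B_0=(X_1,\dots,X_{T_0})$.

Visits to an atom and one-step Nummelin splittings are examples. The $T_j$ need not be stopping times. Write $\tau_j$ for the length of $\mathcal B_j$ and $f(\mathcal B_j)$ for the sum of $f$ over it. We drop the index for a generic block, and set $R=\tau+|f|(\mathcal B)$. The standing assumption is:

**(A)** $\mathbb ER^8<\infty$, $\mathbb ET_0<\infty$, the support of $\tau$ has greatest common divisor one, and $\sigma^2:=\mathbb E\{f(\mathcal B)-\mu(f)\tau\}^2/\mathbb E\tau>0$.

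The hypotheses of BC's Theorem 2.1 for the studentized mean imply (A). Put $Y=\{f(\mathcal B)-\mu(f)\tau\}/\sigma$. For upper bounds we also use their Cramér condition:

**(C)** $\limsup_{|t|\to\infty}|\mathbb Ee^{itY}|<1$.

With sums taken over the blocks $\mathcal B_j$, $j\ge1$, completed by time $n$, let
$$n_A=\sum\tau_j,\qquad \mu_n=n_A^{-1}\sum f(\mathcal B_j),\qquad \sigma_n^2=n_A^{-1}\sum\{f(\mathcal B_j)-\mu_n\tau_j\}^2 .$$
The unstudentized and studentized means are
$$t_n^U=n_A^{1/2}\{\mu_n-\mu(f)\}/\sigma,\qquad t_n^S=n_A^{1/2}\{\mu_n-\mu(f)\}/\sigma_n,$$
set to zero when undefined. Their distribution functions are $H_n^U$ and $H_n^S$.

The RBB draws from the completed blocks, uniformly and with replacement, and discards the draw that takes the total length above $n$. It then recomputes the statistic with $(\mu_n,\sigma_n)$ in the role of $(\mu(f),\sigma)$. Let $H_n^*$ be the resulting conditional distribution function, and $\Delta_n=\|H_n^*-H_n\|_\infty$. A statement without the superscript $U$ or $S$ applies to both statistics.

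Let $N$ be standard normal, with density $\varphi$. We say that *the error is at least $a/n$* if
$$\liminf_{n\to\infty}\mathbb P(n\Delta_n\ge ax)\ge\mathbb P(|N|\ge x)\qquad\text{for every }x>0 .$$
We say that *the error is at most $a/n$* if $n\Delta_n$ converges in distribution to a limit with mean at most $a$. In the statements of results, $c$ and $C$ denote positive absolute constants.

### 2.2. Preliminary remarks

Write $M(h)=\mathbb Eh(Y,\tau)/\mathbb E\tau$, so that $M(Y)=0$ and $M(Y^2)=M(\tau)=1$. Set
$$\beta=M(Y\tau),\qquad\gamma=M(Y^3),\qquad m=M(\tau^2),\qquad\eta=M(Y^2\tau).$$
The first Edgeworth term of $H_n$ depends on $\beta$ and $\gamma$ only (Malinovskii 1987; Bertail and Clémençon 2004). The RBB replaces these by their empirical versions, whose influence functions are proportional to
$$\psi_1=Y\tau-\beta\tau-mY-\tfrac12\beta W,\qquad \psi_2=Y^3-\gamma\tau-3\eta Y-\tfrac32\gamma W,\tag{1}$$
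where $W=Y^2-\tau-2\beta Y$. Let $(G_1,G_2)$ be centred Gaussian with covariances $M(\psi_i\psi_j)$, and put
$$V^2=M(\psi_1^2+\psi_2^2).$$

We compare $V$ with two time scales,
$$\ell=\Big(\frac{\mathbb E\tau^3}{\mathbb E\tau}\Big)^{1/2}\ge\mathbb E\tau,\qquad\qquad K=\max_{3\le j\le6}|k_j|^{2/(j-2)}.$$
Here $k_j$ is the limit of $n^{-1}$ times the $j$th cumulant of $\sigma^{-1}\sum_{i\le n}f(X_i)$ for the stationary chain. These limits exist under (A), by Lemma 4.2. Note that $\ell$ does not involve $f$, and $K$ does not involve the scheme.

### 2.3. Main results

The first theorem identifies $V$ as the constant in the error. It is a regenerative counterpart of the i.i.d. results cited above.

**Theorem 2.1.** *Assume (A).*

*(i) The error of the RBB is at least $cV/n$.*

*(ii) There is a bounded centred function $\chi(Y,\tau)$ with the following property. Let $\mathbb P_n'$ be obtained by giving each block $\mathcal B_j$, $j\geq1$, the density $1+n^{-1/2}\chi$ with respect to its original law. Let $H_n'$ be the sampling distribution under $\mathbb P'_n$. Every estimator $\hat H_n$ based on $X_1,\dots,X_n$ and the regeneration times up to $n$ satisfies*
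$$\liminf_n\max\big\{\mathbb P(n\|\hat H_n-H_n\|_\infty\ge cV),\ \mathbb P_n'(n\|\hat H_n-H_n'\|_\infty\ge cV)\big\}\ge\tfrac14 .$$

*(iii) If (C) holds, then $V>0$ and, in distribution,*
$$n\Delta_n^U\longrightarrow\sup_x\varphi(x)\Big|G_1-\frac{G_2-3G_1}{6}(x^2-1)\Big|.$$
*In particular, the unstudentized error is at most $CV/n$.*

So under (A) and (C) the rate $n^{-1}$ cannot be improved at any chain. The alternatives in (ii) are regenerative, but in general they are not Markov on $E$. Part (ii) therefore constrains the methods that rely only on the blocks being i.i.d.

The terms in (1) may cancel, so Theorem 2.1 alone gives no bound that is uniform over schemes. The next theorem, our main result, rules out such cancellation.

**Theorem 2.2.** *There is an absolute constant $C_0$ such that, for every chain, function and scheme satisfying (A) and $\ell\ge C_0K$,*
$$c\,\ell\le V\le C\ell .$$
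*The error of the RBB is then at least $c\ell/n$. Under (C), the unstudentized error is at most $C\ell/n$.*

**Remark 2.1.** The sixth cumulant cannot be omitted from $K$. For an integer $L\ge2$, let $(Y,\tau)$ take the values
$$(\sqrt{3L},L),\qquad(-\sqrt{3L},L),\qquad(0,1),\qquad(0,L+1)$$
with probabilities proportional to $L+1$, $L+1$, $4(L+1)$ and $4(L-1)$. This is the block law of a finite atomic chain whose state records the type of the current block and the position in it.

Here $\beta=\gamma=0$ and $m=\eta=L$. Hence $\psi_1=Y(\tau-L)=0$ and $\psi_2=Y(Y^2-3L)=0$, while $\ell\ge L$. Also $k_3=k_5=0$ by symmetry, and $k_4=M(Y^4-6Y^2\tau+3\tau^2)=0$ by Lemma 4.2.

Adding small independent Gaussian noise to each $f(X_i)$ ensures (C), keeps $k_3=k_4=k_5=0$, and leaves $V$ as small as we like. The unstudentized RBB then has an arbitrarily small constant although $\mathbb E\tau$ is of order $L$.

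## 3. Optimizing over the regeneration times

### 3.1. The splitting technique and the approximate RBB

Suppose that $\Pi(x,\cdot)\ge\delta(x)\Phi(\cdot)$, where $\Phi$ is a probability measure and $\mu(\delta)>0$. Let $r(x,y)\in[0,1]$ be the density of $\delta(x)\Phi(dy)$ with respect to $\Pi(x,dy)$. With independent uniform variables $U_i$, the times at which $U_i\le r(X_i,X_{i+1})$ form a regeneration scheme with $\mathbb E\tau=1/\mu(\delta)$ (Nummelin 1978; Mykland, Tierney and Yu 1995).

The approximate RBB replaces $r$ by an estimate $r_n$. We consider the version with sample splitting from BC's Remark 3.3. There $r_n$ depends on the first $n_0=o(n)$ observations, and the algorithm is run on the remaining ones.

**Theorem 3.1.** *Assume that the exact scheme satisfies (A). Assume also that, for some $\varepsilon_n\to0$, the bound $|r_n-r|\le\varepsilon_nr$ holds everywhere with probability tending to one. Then the error of the approximate RBB with sample splitting is at least $cV/n$.*

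The condition on $r_n$ follows from BC's assumptions $\mathcal H_3$ and $\mathcal H_4$. We do not treat the variant that estimates $r$ from the data being cut, or the recentred variant of their Theorem 3.4.

### 3.2. The largest number of blocks

For a probability measure $Q$ on a product of two standard Borel spaces, let
$$\omega(Q)=\sup\{\lambda\ge0:\ \lambda\,\alpha\otimes\alpha'\le Q\ \text{ for some probability measures }\alpha,\alpha'\}.$$
Pearson and Lladser (2020) study this quantity for binary vectors and call it the independent weight. From now on, $Q(dx,dy)=\mu(dx)\Pi(x,dy)$.

**Proposition 3.2.** *(i) Every regeneration scheme satisfies $\mathbb E\tau\ge1/\omega(Q)$.*

*(ii) For independent pairs with laws $Q_1,Q_2$, we have $\omega(Q_1\otimes Q_2)=\omega(Q_1)\omega(Q_2)$. Moreover $\omega(Q)<1$ unless $Q=\mu\otimes\mu$.*

*(iii) If $Q$ is a non-degenerate Gaussian law on $\mathbb R^d\times\mathbb R^d$ with canonical correlations $\rho_1,\dots,\rho_d$, then*
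$$\omega(Q)=\prod_{i=1}^d\Big(\frac{1-\rho_i}{1+\rho_i}\Big)^{1/2}.$$

### 3.3. The best accuracy in high dimension

**Theorem 3.3.** *(i) Let $X_{i+1}=AX_i+\epsilon_{i+1}$ be a stable autoregression on $\mathbb R^d$ with non-degenerate Gaussian noise, and let $f\ne0$ be linear. Let $\rho_1,\dots,\rho_d$ be the canonical correlations of $Q$. For every scheme satisfying (A), the error of the RBB is at least*
$$\frac cn\prod_{i=1}^d\Big(\frac{1+\rho_i}{1-\rho_i}\Big)^{1/2}.$$

*(ii) Suppose further that the chain is stationary, $A=\rho I$ with $0<\rho<1$, and the noise has covariance $(1-\rho^2)I$. The splitting with*
$$r(x,y)=\exp\Big\{-\frac{\rho\,|x+y|^2}{2(1-\rho^2)}\Big\}$$
*satisfies (A) and (C). Its unstudentized error is at most $C(\rho)\,n^{-1}\{(1+\rho)/(1-\rho)\}^{d/2}$, where $C(\rho)$ depends only on $\rho$.*

*(iii) Let $X$ consist of $d$ independent copies of a chain whose stationary pair law $Q_0$ is not a product. Let $f(x)=\sum_{j\le d}f_0(x_j)$, and assume that the single chain has a scheme satisfying (A) for $f_0$. For all large $d$ and every scheme for $X$ satisfying (A), the error of the RBB is at least $c\,\omega(Q_0)^{-d}/n$.*

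In (ii), the ordinary standardized mean $(n\sigma^2)^{-1/2}\sum_{i\le n}f(X_i)$ is exactly normal. Its variance is $1-2\rho(1-\rho^n)/\{n(1-\rho^2)\}$ for every $d$. The exponential factor is thus entirely a cost of working with regeneration blocks. For $\rho=1/2$ it equals $3^{d/2}$.

**Remark 3.1.** Cutting only the scalar output, instead of the whole state, does not remove the obstruction in general. Theorems 2.1 and 2.2 are proved for any regenerative sequence, and Proposition 3.2(i) is proved below for windows of any length. Consider the stationary Gaussian series $Z_i=\rho Z_{i-d}+\epsilon_i$ with seasonal period $d$ and $0<\rho<1$. Two adjacent windows of length $d$ have $d$ canonical correlations equal to $\rho$. So for the mean of this real-valued series, every scheme satisfying (A) has error at least $cn^{-1}\{(1+\rho)/(1-\rho)\}^{d/2}$.

### 3.4. Practical choice of the regeneration set

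In the range of Theorem 2.2 the quantity to minimize is $\mathbb E\tau^3/\mathbb E\tau$, whereas BC's Section 3.6 minimizes $\mathbb E\tau$. The two criteria can disagree by an unbounded factor.

Let $L\geq3$, and let $(J_i)$ be the following chain on $\{0,\dots,L\}$. From $1\le j<L$ it moves to $j+1$. From $L$ it moves to $0$ with probability $2/L$, and otherwise to $1$. From $0$ it moves to $1$ with probability $1/L$, and otherwise stays. Put $X_i=(J_i,\xi_i)$ and $f(X_i)=\xi_i$, where the $\xi_i$ are independent standard normal variables. Every set $\{J=j\}$ is an atom satisfying (A) and (C), and $K=0$.

For $j\ge1$, the return time is $L$ plus, with probability $2/L$, a geometric variable of mean $L$. Hence $\mathbb E\tau=L+2$ and $\ell\asymp L$. For $j=0$, it is $1$ plus, with probability $1/L$, $L$ times a geometric variable of mean $L/2$. Hence $\mathbb E\tau=(L+2)/2$ and $\ell\asymp L^2$. The atom with the most blocks has unstudentized error of order $L^2/n$, while each of the others has error of order $L/n$.

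## 4. Technical proofs

For a law $F'$ of a pair $(y,\tau)$, representing a block sum and a block length, define $\mu(F')=\int y\,dF'/\int\tau\,dF'$. Define $\sigma(F')$, $\beta(F')$ and $\gamma(F')$ by the formulas of Section 2, and put $k_3(F')=\gamma(F')-3\beta(F')$.

Let $L_n(F')$ be the distribution function of $t_n$ when the blocks have law $F'$ and $T_0=0$. Let $F$ be the true law of $(f(\mathcal B),\tau)$, and $\hat F_n$ its empirical version. Then $H_n^*=L_n(\hat F_n)$.

We write $F_n\Rightarrow F$ for weak convergence together with convergence of the eighth moment of $|y|+\tau$. Under (A), $\hat F_n\Rightarrow F$ almost surely. Constants in the two lemmas may depend on $F$.

**Lemma 4.1.** *Let $F$ satisfy (A) and let $F_n\Rightarrow F$. The following expansions hold uniformly over $n/2\le n'\le n$.*

*(a) Uniformly over bounded imaginary $s$,*
$$\int e^{sx}\,dL_{n'}(F_n)(x)=e^{s^2/2}\Big\{1+\frac{\pi(s;F_n)}{\sqrt{n'}}+\frac{q(s;F)}{n'}\Big\}+o(n^{-1}).$$
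*Here $q$ is a polynomial determined by $F$ and the choice of statistic, and*
$$\pi^U=-\beta s+k_3s^3/6,\qquad\pi^S=-(\beta+k_3/2)s-k_3s^3/3 .$$

*(b) Suppose also that, for some $c_1>0$ and all large $n$,*
$$\Gamma_n(\vartheta):=\sum_{l\ge1}\Big|\int_{\{\tau=l\}}e^{i\vartheta y}\,dF_n\Big|\le1-c_1\min(\vartheta^2,1)\qquad(|\vartheta|\le n^2).\tag{2}$$
*Then, for a polynomial $\tilde q$ determined by $F$ and uniformly in $x$,*
$$L^U_{n'}(F_n)(x)=\mathbb P(N\le x)+\frac{\varphi(x)}{\sqrt{n'}}\Big\{\beta(F_n)-\frac{k_3(F_n)}6(x^2-1)\Big\}+\frac{\varphi(x)\tilde q(x;F)}{n'}+o(n^{-1}).$$

**Proof.** *Step 1: truncation.* By uniform integrability, there are $b_n\to\infty$ with $b_n=o(n^{1/4})$ such that
$$\int_{\{|y|+\tau>b_n\}}(|y|+\tau)^j\,dF_n=o(n^{(j-8)/4}),\qquad0\le j\le8 .$$
Replace $F_n$ by its conditional law given $|y|+\tau\le b_n$. We remove this truncation in Step 5. Until then $\mathbb E$, $M$, $Y$, $W$, $\beta$ and $m$ refer to the truncated law. The vector
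$$\zeta=(Y,\ W,\ Y\tau-\beta\tau,\ \tau^2-m\tau)$$
is centred and bounded by $o(n^{1/2})$. The moments of $(\zeta,\tau)$ up to order four converge to their values under $F$.

*Step 2: the renewal transform.* Let $\theta\in\mathbb C^4$ satisfy either $|\theta|=O(n^{-1/2})$, or $\theta=(i\vartheta,0,0,0)$ with $\vartheta$ real and $|\vartheta|\le2n^{-1/2}\log n$. In both cases $\sup|\theta\cdot\zeta|=o(1)$ and $|\theta|=o(n^{-1/4})$. Put
$$a_\theta(z)=\mathbb Ee^{\theta\cdot\zeta}z^\tau,\qquad u_k(\theta)=\sum_{j\ge0}\mathbb E\big[e^{\theta\cdot(\zeta_1+\dots+\zeta_j)};\ \tau_1+\dots+\tau_j=k\big].$$
Then $a_\theta$ is a polynomial, and $\sum_ku_k(\theta)z^k=1/\{1-a_\theta(z)\}$ near $z=0$.

Write $1-a_0(z)=(1-z)g(z)$, where $g(z)=\sum_{k\ge0}\mathbb P(\tau>k)z^k$. On the closed unit disc, $g$ converges uniformly to its counterpart for $F$, which has no zero there by aperiodicity. On the disc $|z|\le1+n^{-1/4}$ we have $|z|^\tau\le e$, so $g'$ is bounded. Hence $|g|$ is bounded below on this larger disc. On the same disc, $|a_\theta-a_0|=O(|\theta|)$.

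By Rouché's theorem, $1-a_\theta$ has exactly one zero in the disc, and this zero is simple. It is within $O(|\theta|)$ of $1$, so we can write it as $e^{-\Lambda}$ with $\Lambda=O(|\theta|)$. Set $v=\theta\cdot\zeta-\Lambda\tau$. The residue theorem gives
$$u_k(\theta)=\frac{e^{k\Lambda}}{\mathbb E\tau e^{v}}+O(e^{-\sqrt n}),\qquad n/3\le k\le n .\tag{3}$$

Now $\mathbb Ee^v=1$, $\sup|v|=o(1)$ and $\mathbb E|v|^4=O(|\theta|^4)$. Therefore
$$\Lambda=M(v^2/2+v^3/6+v^4/24)+o(|\theta|^4).$$
Successive substitution yields
$$\Lambda=\Lambda_2+\Lambda_3+\Lambda_4+o(|\theta|^4),\qquad \frac{\mathbb E\tau}{\mathbb E\tau e^v}=1-M(\tau\,\theta\cdot\zeta)+D_2+o(|\theta|^2).$$
Here $\Lambda_j$ and $D_2$ are homogeneous polynomials in $\theta$, of degrees $j$ and $2$, whose coefficients converge to limits determined by $F$. In particular,
$$\Lambda_2=\tfrac12M\{(\theta\cdot\zeta)^2\},\qquad \Lambda_3=\tfrac16M\{(\theta\cdot\zeta)^3\}-\Lambda_2\,M(\tau\,\theta\cdot\zeta).$$

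Let $\mathcal R_k$ be the event that a block ends at time $k$. On this event, let $Z$ be $k^{-1/2}$ times the sum of the $\zeta_j$ up to that block. Taking $\theta=s/\sqrt k$ in (3) gives
$$\mathbb E\tau\cdot\mathbb E[e^{s\cdot Z};\mathcal R_k]=e^{\Lambda_2(s)}\{1+k^{-1/2}P_1(s)+k^{-1}P_2(s)\}+o(n^{-1}),\tag{4}$$
uniformly over bounded $s\in\mathbb C^4$. Here $P_1(s)=\Lambda_3(s)-M(\tau\,s\cdot\zeta)$, and $P_2$ is a polynomial with convergent coefficients and $P_2(0)=0$. By Cauchy's formula, (4) may be differentiated in $s$. It also shows that every moment of $Z$ on $\mathcal R_k$ is bounded.

*Step 3: proof of (a).* The last completed block ends at $k$ exactly when $\mathcal R_k$ occurs and the next block is longer than $n'-k$. In that case $t^U=Z_1$ and $t^S=Z_1/\hat s$, where
$$\hat s^2=1+k^{-1/2}Z_2+k^{-1}(mZ_1^2-2Z_1Z_3)+k^{-3/2}Z_1^2Z_4 .$$
For bounded imaginary $s$, there are a polynomial $P_3$ with convergent coefficients and a fixed integer $p$ such that
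$$e^{st^S}=e^{sZ_1}\Big\{1-\frac{sZ_1Z_2}{2\sqrt k}+\frac{P_3(s,Z)}k\Big\}+O\{k^{-3/2}(1+|Z|)^p\}.$$
This follows from Taylor's formula when $|Z|\le k^{1/10}$. Otherwise it is trivial, provided $p$ is large.

Take expectations, using (4) and its derivatives at $(s,0,0,0)$. At this point $P_1=\pi^U$. Since $M(YW)=k_3$, we also have $\partial_1\partial_2e^{\Lambda_2}=k_3(1+s^2)e^{s^2/2}$ there. This gives $\pi^S=\pi^U-k_3s(1+s^2)/2$.

Finally, average over $k$ with the weights $\mathbb P(\tau>n'-k)/\mathbb E\tau$. They sum to one and vanish for $n'-k\ge b_n$. So $k$ may be replaced by $n'$ at a cost $o(n^{-1})$.

*Step 4: proof of (b).* Apply Esseen's smoothing inequality, with cut-off $n^2$, to the law of $Z_1$ given $\mathcal R_k$. Frequencies $|t|\le n^{-2}$ contribute $O(n^{-2})$, because first moments are bounded. For $n^{-2}<|t|\le\log n$, Step 2 gives (4) at $(it,0,0,0)$ with remainder
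$$o(n^{-1})(t^2+|t|^p)e^{-t^2/2}+O(e^{-\sqrt n}).$$
These frequencies contribute $o(n^{-1})$.

For $\log n<|t|\le n^2$, put $J=\lfloor k/(2\mathbb E\tau)\rfloor$. Decomposing over the block lengths gives
$$\big|\mathbb E[e^{itZ_1};\mathcal R_k]\big|\le\mathbb P(\tau_1+\dots+\tau_J\ge k)+k\,\Gamma_n\big(t/(\sigma\sqrt k)\big)^J .$$
By Hoeffding's inequality the first term is at most $\exp(-c_2n/b_n^2)$. Truncation changes $\Gamma_n$ by $o(n^{-2})$, so by (2) the second term is at most $n\exp(-c_2\log^2n)$. Both are negligible, as is the approximating transform in this range. Fourier inversion and averaging over $k$ give (b).

*Step 5: removing the truncation.* At most $n+1$ blocks are drawn, so truncation changes their joint law by $o(n^{-1})$ in total variation. It changes $\mu$ by $o(n^{-7/4})$, and $\sigma,\beta,\gamma$ by $o(n^{-5/4})$. The resulting change in $t^U$ is $o(n^{-1})(1+|t^U|)$. The change in $t^S$ is $o(n^{-1})$ on the event $\hat s\ge1/2$, which has probability $1-o(n^{-1})$ by the moment bounds on $Z$. None of these changes affects (a) or (b). ∎

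**Proof of Theorem 2.1.** For either statistic, $(\beta,\gamma)\mapsto\pi$ is linear and injective. Integrate Lemma 4.1(a) against suitable smooth, compactly supported functions of the frequency, and take real parts. This produces real Schwartz functions $h_1,h_2$, not depending on the chain, such that
$$\int h_1\,dL_{n'}(F_n)=\mathbb Eh_1(N)+\frac{\beta(F_n)}{\sqrt{n'}}+\frac{d_1(F)}{n'}+o(n^{-1}),\tag{5}$$
and likewise for $h_2$ with $\gamma$ in place of $\beta$. Let $A_0$ be the largest of the norms $\|h_j'\|_1$ for the two statistics. It is an absolute constant, and $|\int h_j\,d(H-H')|\le A_0\|H-H'\|_\infty$ for distribution functions $H,H'$.

The function $H_n$ is a mixture of the $L_{n-T_0}(F)$. Since $\mathbb ET_0<\infty$, we have $\mathbb P(T_0>n/2)=o(n^{-1})$. On the complementary event, $(n-T_0)^{-1/2}-n^{-1/2}=O(T_0n^{-3/2})$. So the expansions of Lemma 4.1 and (5) hold for $H_n$ with $n'=n$. The same argument gives (5) for $H_n'$.

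The functionals $\beta$ and $\gamma$ are smooth functions of moments of order at most three. Direct differentiation shows that their influence functions are $\psi_1/\mathbb E\tau$ and $\psi_2/\mathbb E\tau$. The number of completed blocks is asymptotic to $n/\mathbb E\tau$. The delta method and Anscombe's theorem therefore give
$$\sqrt n\,\big(\beta(\hat F_n)-\beta,\ \gamma(\hat F_n)-\gamma\big)\to(G_1,G_2)\quad\text{in distribution}.\tag{6}$$
In (i) and (ii) we may assume $V>0$. One of the $\psi_j$ has $M(\psi_j^2)\ge V^2/2$. We take it to be $\psi_1$, the other case being identical.

(i) By (5), there are non-random numbers $e_n$ such that, almost surely,
$$A_0n\Delta_n\ge\big|\sqrt n\{\beta(\hat F_n)-\beta\}+e_n\big|-o(1).$$
The distribution functions of the first coordinate in (6) converge uniformly. Among intervals of a given length, a centred normal law gives most mass to the centred one. Assertion (i) follows. Of the target $H_n$, this argument uses only that it is non-random.

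(ii) By truncating, centring and scaling $\psi_1$, choose a bounded centred $\chi$ with
$$\mathbb E\chi^2=\tfrac14\mathbb E\tau,\qquad\mathbb E\chi\psi_1\ge\tfrac12(\mathbb E\chi^2\,\mathbb E\psi_1^2)^{1/2}.$$
The tilted laws satisfy $F_n'\Rightarrow F$ and $\sqrt n\{\beta(F_n')-\beta\}\to M(\chi\psi_1)\ge V/(4\sqrt2)$. By (5),
$$\liminf_n n\|H_n-H_n'\|_\infty\ge V/(4\sqrt2A_0).$$
Under both laws, with probability tending to one, the data are a function of $\mathcal B_0$ and the next $\lceil2n/\mathbb E\tau\rceil$ blocks. The Kullback divergence per block is at most $\mathbb E\chi^2/n$, so the total is at most $1/2+o(1)$. By Pinsker's inequality, the total variation distance between the two laws of the data is at most $1/2+o(1)$.

For large $n$, no function is within $V/(12A_0n)$ of both $H_n$ and $H_n'$. With $c=1/(12A_0)$, the two probabilities in (ii) therefore add up to at least $1/2-o(1)$.

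(iii) If $V=0$, then $Y$ is a root of a monic cubic whose coefficients depend only on $\tau$. So $Y$ is discrete, which contradicts (C).

Let $\Gamma$ be the function in (2) for the law $F$. Up to a rescaling of $\vartheta$, it is unchanged if $y$ is replaced by $Y$. We claim that $\sup_{|\vartheta|\ge\varepsilon}\Gamma<1$ for every $\varepsilon>0$.

Suppose not. Since $\Gamma$ is continuous, and $\Gamma(\vartheta)=1$ implies $\Gamma(j\vartheta)=1$ for all integers $j$, there are $\vartheta_j\to\infty$ with $\Gamma(\vartheta_j)\to1$. Pass to a subsequence along which $\vartheta_{j+1}-\vartheta_j\to\infty$ and every $\mathbb E[e^{i\vartheta_jY}\mid\tau=l]$ converges. The limits $z_l$ have modulus one, so $e^{i\vartheta_jY}\to z_\tau$ in $L^2$. Hence $\mathbb Ee^{i(\vartheta_{j+1}-\vartheta_j)Y}\to1$, contradicting (C).

In particular, $Y$ is non-degenerate given $\tau=l$ for some $l$. A Taylor expansion of the $l$th term gives (2) on a fixed neighbourhood of zero. This holds for $F$ and, by convergence of the conditional moments, almost surely for $\hat F_n$.

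For each $l$, the $l$th term for $\hat F_n$ converges almost surely to the one for $F$, uniformly over $|\vartheta|\le n^2$. This follows from Hoeffding's inequality on a grid of mesh $1/n$ and the Borel–Cantelli lemma. The terms with large $l$ have uniformly small total mass. So (2) holds for $F$ and almost surely for $\hat F_n$.

Subtract the two expansions given by Lemma 4.1(b) and use (6) to obtain the limit law. The limit is a fixed norm of $(G_1,G_2)$, so its mean is at most $CV$. ∎

The next lemma is an identity of Wald type, in the spirit of Smith (1959). We prove it because the regeneration times need not be stopping times for $X$.

**Lemma 4.2.** *Under (A), the limits $k_3,\dots,k_6$ exist. With $\kappa(\theta)=\theta^2/2+\sum_{j=3}^6k_j\theta^j/j!$, we have*
$$\mathbb E\exp\{\theta Y-\tau\kappa(\theta)\}=1\tag{7}$$
*as formal power series modulo $\theta^7$.*

**Proof.** Work in the ring $\mathbb R[\theta]/(\theta^7)$. Solving (7) one coefficient at a time defines a unique $\kappa=\theta^2/2+\cdots$. We must identify its coefficients.

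Put $S_n=\sigma^{-1}\sum_{i\le n}\{f(X_i)-\mu(f)\}$ and $\mathcal E_n=\exp(\theta S_n-n\kappa)$. For the sequence started at the beginning of a block, define
$$v_n=\mathbb E\mathcal E_n,\qquad w_n=\mathbb E[\mathcal E_n;\tau>n],\qquad \bar a_n=\mathbb E[\mathcal E_\tau;\tau>n].$$
Up to time $\tau$, the coefficients of $\mathcal E_n$ are $O(R^6)$. As $\mathbb ER^7<\infty$, the sequences $w$ and $\bar a$ are absolutely summable. Decomposing at the end of the first block and using (7) gives, for the generating functions,
$$(1-z)\,\bar a(z)\,v(z)=w(z).$$
The $\theta^0$ coefficient of $\bar a(z)$ is $\sum_n\mathbb P(\tau>n)z^n$, which has no zero in the closed unit disc. By Wiener's lemma its reciprocal has absolutely summable coefficients. The rest of $\bar a(z)$ is nilpotent, so the same is true of $1/\bar a(z)$. Hence $(v_n)$ is bounded.

The stationary version of the sequence starts with a uniformly chosen terminal segment of a length-biased block, and continues with independent blocks. It is the total variation limit of the shifted sequence (Thorisson 2000, Chapter 10), so it is the stationary chain. Since $\mathbb ER^7<\infty$, its initial segment has six finite moments. Decomposing at the end of that segment shows that $\mathbb E_\mu\mathcal E_n$ is bounded.

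Taking formal logarithms, the cumulant series of $S_n$ equals $n\kappa(\theta)+O(1)$ coefficientwise. ∎

**Proof of Theorem 2.2.** *Normalization.* Replace $(Y,\tau)$ by $(Y/\sqrt\ell,\tau/\ell)$, and redefine $M$ and the other quantities accordingly. Then $V$ becomes $V/\ell$, and (7) holds with $k_j$ replaced by $k_j\ell^{1-j/2}$. The latter has modulus at most $(K/\ell)^{(j-2)/2}$. We now have
$$M(Y)=0,\qquad M(Y^2)=M(\tau)=M(\tau^3)=1,\qquad0\le m\le1,\tag{8}$$
where the bound on $m$ is the Cauchy–Schwarz inequality. It suffices to show that $c\le V\le C$ when all $|k_j|$ are below an absolute constant.

Give the monomial $Y^a\tau^b$ the weight $a+2b$. Consider the Hermite polynomials
$$\mathsf H_3=Y^3-3Y\tau,\qquad \mathsf H_4=Y^4-6Y^2\tau+3\tau^2,$$
$$\mathsf H_5=Y^5-10Y^3\tau+15Y\tau^2,\qquad \mathsf H_6=Y^6-15Y^4\tau+45Y^2\tau^2-15\tau^3 .$$
By (7), $M(\mathsf H_j)$ is a linear combination of moments of weights $2$ to $j-1$. The coefficients are polynomials in $k_3,\dots,k_6$ that vanish at the origin.

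*Upper bound.* Let all $|k_j|\le1$, and put $B=M(Y^6)$. We have $M(Y^2+\tau)=2$ and $M\{(Y^2+\tau)^3\}\le4(B+1)$. By Hölder's inequality, every absolute moment of weight $j\in[2,6]$ is at most $C(1+B)^{(j-2)/4}$. Also $M(Y^4\tau)\le B^{2/3}$.

As in the classical Hermite polynomial proof of the Burkholder–Davis–Gundy inequality, the identity for $\mathsf H_6$ now gives $B\le C(1+B)^{3/4}$. So $B\le C$. All moments of weights $2$ to $6$ are therefore bounded by an absolute constant, and so is $V$.

*Lower bound.* Suppose there is a sequence of examples along which $V\to0$ and all $k_j\to0$. Pass to a subsequence along which all moments of weights $1$ to $6$ converge. Use $M,\beta,\gamma,m,\eta,W,\psi_1,\psi_2$ for the limiting objects. Then (8) holds, and $M(\mathsf H_j)=0$ for $3\le j\le6$. The Cauchy–Schwarz inequality, applied before passing to the limit, also gives
$$M(\psi_1P)=M(\psi_2P)=0\qquad\text{for }P\in\{Y,\ Y^2,\ \tau,\ Y^3,\ Y\tau\}.\tag{9}$$
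We show that these equations are inconsistent.

The identities for $\mathsf H_3$ and $\mathsf H_4$ give $\gamma=3\beta$ and $M(Y^4)=6\eta-3m$. Hence $M(WY)=0$, and the equation $M(\psi_1Y)=0$ reads $\eta=m+\beta^2$. It follows that
$$M(W\tau)=-\beta^2,\qquad M(WY^2)=2m-\beta^2 .$$
The equations (9) for $\psi_1\tau$, $\psi_1Y^2$, $\psi_2\tau$ and $\psi_2Y^2$ now give, respectively,
$$M(Y\tau^2)=2m\beta-\tfrac12\beta^3,\qquad M(Y^3\tau)=5m\beta+\tfrac12\beta^3,$$
$$M(Y^3\tau)=6m\beta-\tfrac32\beta^3,\qquad M(Y^5)=21m\beta+\tfrac{15}2\beta^3 .$$
The second and third of these force $m\beta=2\beta^3$. Inserting the first, second and fourth in $M(\mathsf H_5)=0$ gives $m\beta=5\beta^3$. Therefore $\beta=0$.

Thus $\psi_1=Y\tau-mY$, $\psi_2=Y^3-3mY$, $\eta=m$ and $M(Y^4)=3m$. The equations (9) for $\psi_1Y\tau$, $\psi_1Y^3$ and $\psi_2Y^3$ give
$$M(Y^2\tau^2)=m^2,\qquad M(Y^4\tau)=3m^2,\qquad M(Y^6)=9m^2 .$$
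Hence $0=M(\mathsf H_6)=9m^2-15\le-6$, a contradiction. The statements about the error follow from Theorem 2.1. ∎

**Proof of Theorem 3.1.** Let $\mathcal G$ be generated by the first $n_0$ observations. We may assume that $|r_n-r|\le\varepsilon_nr$ always holds, with $\varepsilon_n\le1/2$.

The times $i>n_0$ at which $U_i\le r(X_i,X_{i+1})/2$ cut the trajectory into *long blocks*. Together with the $U_i$ in their interiors, these are i.i.d. and independent of $\mathcal G$. Their cut times are an independent thinning of the true regeneration times. So a long block consists of a geometric number of true blocks, with mean two, and its value $\bar R$ of $R$ has a finite eighth moment. A long block is also a union of approximate blocks. The incomplete long blocks at the two ends have $\bar R=O_P(1)$ by the renewal theorem, and can be ignored.

Let $|h(y,\tau)|\le(|y|+\tau)^j$ with $1\le j\le8$. Write $D_n(h)$ and $D(h)$ for the sums of $h$ over the approximate and the true blocks in one long block. Both are bounded by $\bar R^j$. They agree unless some interior $U_i$ is within $\varepsilon_n$ of $r(X_i,X_{i+1})$, and this event has probability tending to zero. Hence $D_n(h)\to D(h)$ in $L^1$, and in $L^2$ if $j\le4$, uniformly over the possible $r_n$.

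The $L^1$ convergence and the law of large numbers show that the empirical law $\tilde F_n$ of the approximate blocks satisfies $\tilde F_n\Rightarrow F$ in probability. By passing to subsequences, (5) holds for $\tilde F_n$ with remainder $o_P(n^{-1})$.

Let $\bar F_n$ be the $\mathcal G$-measurable law $h\mapsto\mathbb E[D_n(h)\mid\mathcal G]/\mathbb E[D_n(1)\mid\mathcal G]$. Apply the delta method at $\bar F_n$, using the $L^2$ convergence, and use Kolmogorov's inequality to fix the number of terms. This gives
$$\sqrt n\{\beta(\tilde F_n)-\beta(\bar F_n)\}=n^{-1/2}\sum_{j\le n/(2\mathbb E\tau)}D^{(j)}(\psi_1)+o_P(1),$$
where $j$ indexes the long blocks. The same holds for $\gamma$ and $\psi_2$.

The sum on the right is independent of $\mathcal G$. By Wald's identity $\mathbb ED(\psi_1)^2=2\mathbb E\psi_1^2$, so the normalized sum converges in law to $G_1$. The proof of Theorem 2.1(i) now applies with $\mathcal G$-measurable $e_n$. ∎

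**Proof of Proposition 3.2.** (i) We may assume $\mathbb E\tau<\infty$. Fix a window length $k$. For $j\ge k$, pair the $k$ observations ending at $T_j$ with the $k$ observations that follow. These pairs form a stationary, finitely dependent sequence. The two members of a pair depend on disjoint sets of blocks, so the pair has a product law $\alpha\otimes\alpha'$.

For a measurable set $S$, the number of these pairs that fall in $S$ by time $n$ is almost surely $n(\alpha\otimes\alpha')(S)/\mathbb E\tau+o(n)$. It is at most the number of all pairs of adjacent windows that fall in $S$. By the ergodic theorem, $\alpha\otimes\alpha'/\mathbb E\tau$ is dominated by the stationary law of two adjacent windows. Now take $k=1$.

(ii) The inequality $\ge$ is clear. Conversely, let $\lambda\,\alpha\otimes\alpha'\le Q_1\otimes Q_2$ with $\lambda>0$. Disintegrate
$$\alpha=\alpha_1(dx_1)\,\alpha_{x_1}(dx_2),\qquad\alpha'=\alpha'_1(dy_1)\,\alpha'_{y_1}(dy_2),$$
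and let $h$ be the density of $\lambda\,\alpha_1\otimes\alpha_1'$ with respect to $Q_1$. Testing on a countable generating algebra shows that $h(x_1,y_1)\,\alpha_{x_1}\otimes\alpha'_{y_1}\le Q_2$ for $Q_1$-almost all $(x_1,y_1)$. So $h\le\omega(Q_2)$, that is, $\lambda\,\alpha_1\otimes\alpha_1'\le\omega(Q_2)Q_1$. Hence $\lambda\le\omega(Q_1)\omega(Q_2)$.

If $\lambda\,\alpha\otimes\alpha'\le Q$, then $\alpha\otimes\alpha'$ is within $1-\lambda$ of $Q$ in total variation, and $\alpha,\alpha'$ are each within $1-\lambda$ of $\mu$. Thus $Q$ is within $3\{1-\omega(Q)\}$ of $\mu\otimes\mu$.

(iii) Passing to canonical coordinates and using (ii), it suffices to treat the bivariate density
$$q(x,y)=c_\rho\exp\Big\{-\frac{(x-y)^2}{4(1-\rho)}-\frac{(x+y)^2}{4(1+\rho)}\Big\},\qquad c_\rho=\frac1{2\pi\sqrt{1-\rho^2}},\quad 0\le\rho<1.$$
Put $h(z)=c_\rho^{1/2}\exp\{-z^2/(2(1-\rho))\}$, so that $(\int h)^2=\{(1-\rho)/(1+\rho)\}^{1/2}$. We have
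$$\frac{h(x)h(y)}{q(x,y)}=\exp\Big\{-\frac{\rho(x+y)^2}{2(1-\rho^2)}\Big\}\le1,\tag{10}$$
which proves the lower bound on $\omega$.

For the upper bound, let $a,b\ge0$ be integrable with $a(x)b(y)\le q(x,y)$ almost everywhere. Set $a$ and $b$ to zero outside their Lebesgue points. Since $q$ is continuous, the inequality then holds everywhere. Hence
$$\{a(x)b(-y)\}^{1/2}\le h\{(x+y)/2\}\qquad\text{for all }x,y.$$
The Prékopa–Leindler inequality (Gardner 2002) states that such a pointwise bound implies $\int a\int b\le(\int h)^2$. This completes the proof. The argument is of the kind used by Maurey (1991) for Gaussian concentration. ∎

**Proof of Theorem 3.3.** (i) The stationary partial sums are Gaussian, so $K=0$. Combine Theorem 2.2, the inequality $\ell\ge\mathbb E\tau$ and Proposition 3.2.

(ii) Write $\omega=\{(1-\rho)/(1+\rho)\}^{d/2}$. By (10), the given $r$ corresponds to
$$\Phi=\mathcal N(0,(1-\rho)I),\qquad\delta(x)=(1+\rho)^{-d/2}\exp\Big\{-\frac{\rho|x|^2}{2(1-\rho)}\Big\}.$$
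If $X_1\sim\Phi$, then $X_k\sim\mathcal N(0,(1-\rho^{2k-1})I)$. The renewal probabilities are therefore $u_0=1$ and
$$u_k=\mathbb E\delta(X_k)=\omega(1-\rho^{2k})^{-d/2},\qquad k\ge1 .$$
By the mean value theorem,
$$0\le u_k-\omega\le\frac{d\,(1+\rho)^{-d}}{2(1-\rho^2)}\,\rho^{2k},\qquad k\geq1.$$
So $D(z)=\sum_{k\ge0}(u_k-\omega)z^k$ is analytic for $|z|<\rho^{-2}$, and $D(1)$ and $D'(1)$ are bounded uniformly in $d$. The renewal equation gives
$$g(z):=\sum_{k\ge0}\mathbb P(\tau>k)z^k=\frac1{\omega+(1-z)D(z)}.$$
This function is analytic at $z=1$, so $\tau$ has an exponential moment by Pringsheim's theorem. Moreover $\mathbb E\tau=g(1)=1/\omega$, and
$$\tfrac13\,\mathbb E\tau(\tau-1)(\tau-2)=g''(1)=\frac{2D(1)^2}{\omega^3}+\frac{2D'(1)}{\omega^2}.$$
Hence $\ell\le C(\rho)/\omega$.

It remains to check (A) and (C). The lengths are aperiodic because $u_1>0$. By stationarity, $\mathbb E\tau^2<\infty$ gives $\mathbb ET_0<\infty$. For the chain started from $\Phi$,
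$$\big\||f|(\mathcal B)\big\|_8\le\sum_{k\ge1}\|f(X_k)\|_{16}\,\mathbb P(\tau\ge k)^{1/16}<\infty .$$
On $\{\tau=l\}$, the law of $f(\mathcal B)$ is dominated by the non-degenerate Gaussian law of $\sum_{k\le l}f(X_k)$. So $f(\mathcal B)$ has a density. As $\mu(f)=0$, this gives $\sigma>0$, and (C) follows from the Riemann–Lebesgue lemma. Theorem 2.2 now applies.

(iii) Cumulants add over independent copies, so $K=K_0/d$, where $K_0$ is the value for one copy. By Proposition 3.2, every scheme has $\ell\ge\omega(Q_0)^{-d}$. This exceeds $C_0K$ for large $d$, and Theorem 2.2 applies. ∎
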